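# GENERALIZED COVERING WITH A BALANCED COVER MATRIX

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball and Lin showed that their multi-level covering integer program is polynomially solvable when each customer can use at most two service units and the resulting adjacency graph is bipartite. This is the case d = 2 of a balanced customer/service unit incidence matrix with at most d ones per row. We extend their theorem to every d. For any such matrix, a deterministic polynomial algorithm finds a solution whose cost is within a factor min{d/2, O(log d)} of a linear programming bound. The factor equals 1 for d = 2, whereas exact solution is NP-hard for d = 3. The main tool is a structural property of balanced matrices: there is a digraph on the columns, of out-degree O(d²), in which any three columns that share a row span an arc. We also show that no relaxation which reformulates the customers one at a time can improve on the order log d, even for totally balanced matrices with at most d columns in all.

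## 1. Introduction

This paper concerns the generalized covering integer program of Ball and Lin [2]. There is a set $N_1$ of customers and a set $N_2$ of service units, and customer $i$ can be served by the units in $\mathrm{COV}(i)\subseteq N_2$. Unit $j$ is either left closed or operated at one of the levels $1,\dots,M_j$. At level $k$ it costs $w_{jk}$ and contributes $a_{jk}$ to every customer it can serve. Customer $i$ needs a total contribution of $r_i$. The program is:

(CV-IP)

$$\text{Min}\quad wx=\sum_{j\in N_2}\sum_{1\le k\le M_j} w_{jk}x_{jk}$$

s.t.

$$\sum_{j\in \mathrm{COV}(i)}\sum_{1\le k\le M_j}a_{jk}x_{jk}\ge r_i\quad\text{for } i\in N_1,\tag{1}$$

$$\sum_{1\le k\le M_j}x_{jk}\le 1\quad\text{for } j\in N_2,\tag{2}$$

$$x_{jk}\in\{0,1\}\quad\text{for all } j,k.$$

The data are positive rationals, and $a_{jk}$ and $w_{jk}$ are nondecreasing in $k$. No convexity or concavity is assumed. A closed unit is said to be at level 0, with $a_{j0}=w_{j0}=0$. We consider only feasible instances. Feasibility is checked by putting every unit at its highest level.

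Two applications are described in [2]. In one, the units are emergency vehicle stations. In the other, the units are the components of a system, the levels are design options, and (1) limits the failure probability of a minimal cutset.

Let $A$ be the *cover matrix*, the 0/1 matrix whose row $i$ is the incidence vector of $\mathrm{COV}(i)$. A *cycle matrix* is the edge-node incidence matrix of a cycle on at least three nodes. A 0/1 matrix is *balanced* if it has no cycle submatrix of odd order, and *totally balanced* if it has no cycle submatrix at all. Every totally unimodular 0/1 matrix is balanced.

When $|\mathrm{COV}(i)|\le2$ for all $i$, the customers with two units are the edges of a graph on $N_2$, the adjacency graph. The main theorem of [2] says that CV-IP is then polynomially solvable if this graph is bipartite, which is the same as saying that $A$ is balanced. In the reliability application the theorem is confined to cutsets with at most two components. We ask what a balanced cover matrix guarantees when the sets $\mathrm{COV}(i)$ are larger.

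Several related models have been studied. Programs with two variables per inequality are treated by minimum cut methods in [10]. If every customer has at most $d$ units, an approximation factor $d$ is available without any assumption on $A$ [5], [13]. For single-level programs, Kolliopoulos and Young [12] obtain a factor logarithmic in the number of customers per unit, a number which is unbounded even when $d=2$.

The closest work is that of Chakrabarty, Grant and Könemann [6], who study the case $M_j=1$ under the name column-restricted covering. They ask how structure in $A$ carries over to the capacitated program, and reduce the question to a "priority" version of $A$. Chan, Grant, Könemann and Sharpe [7] use this reduction to obtain a constant factor when $A$ is a network matrix. Their method depends on submatrices having few distinct sparse rows. Balanced matrices lack this property, as the incidence matrix of a complete bipartite graph shows.

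Section 2 defines a relaxation, CV-LP, which strengthens the set covering reformulation of [2], and gives a rounding method suited to small $d$. Section 3 proves the structural theorem on balanced matrices. Section 4 derives from it a rounding method for large $d$. Section 5 contains the lower bounds. Our main results are as follows.

**Theorem 1.** Suppose that the cover matrix is balanced and that $|\mathrm{COV}(i)|\le d$ for all $i$, where $d\ge2$. Then a deterministic algorithm finds a feasible solution of CV-IP whose cost is at most

$$\gamma(d)=\min\{\,d/2,\ \ 56\lceil\log_2 d\rceil+275\,\}$$

times the optimal value of CV-LP. The running time is polynomial in the input size, with an exponent independent of $d$.

**Theorem 2.** For every $d\ge2$ there is an instance of CV-IP with at most $d$ service units, one level per unit, unit costs and a totally balanced cover matrix, together with a point $x$, such that:

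1.) for each customer, $x$ lies in the convex hull of the 0/1 solutions of that customer's constraint (1);

2.) every feasible solution of CV-IP costs at least $\frac1{16}(\log_2 d)\,wx$, and $wx>0$.

Since $\gamma(2)=1$, Theorem 1 contains the theorem of Ball and Lin. Some loss for $d\ge3$ is unavoidable unless P = NP (Proposition 6). Together, Theorems 1 and 2 show that the worst integrality gap of CV-LP over balanced cover matrices is $\Theta(\log d)$. Theorem 2 limits relaxations only. We do not prove a matching hardness of approximation.

It is useful to compare balancedness with the other natural extension of bipartiteness. Call $A$ *$d$-partite* if its columns can be split into $d$ classes so that no row has two ones in a class. Lovász [14] proved the factor $d/2$ for ordinary set covering with such matrices, and the first term of $\gamma(d)$ is an adaptation of his argument. For $d$-partite matrices this gap is tight [1], and a factor linear in $d$ is unavoidable unless P = NP [9]. The second term of $\gamma(d)$, which is our principal contribution, shows that balanced matrices behave exponentially better. We know of no earlier guarantee for them that depends on $d$ alone and is sublinear, even with one level per unit. The constants have not been optimized, and the second term is the smaller one only for $d$ above about 1800.

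## 2. Substitution And Threshold Rounding

A *level vector* $\ell$ assigns a level $\ell_j\in\{0,\dots,M_j\}$ to each unit. The *shortfall* of customer $i$ is

$$\rho_i(\ell)=r_i-\sum_{j\in\mathrm{COV}(i)}a_{j\ell_j}.$$

When the shortfall is positive, define for $j\in \mathrm{COV}(i)$

$$g^{\ell}_{ij}(k)=\min\left\{1,\ \frac{\max\{0,\,a_{jk}-a_{j\ell_j}\}}{\rho_i(\ell)}\right\}.$$

We substitute the following constraints for (1):

$$\sum_{j\in\mathrm{COV}(i)}\sum_{1\le k\le M_j} g^{\ell}_{ij}(k)\,x_{jk}\ge1\quad\text{for all } i,\ell\text{ with }\rho_i(\ell)>0.\tag{3}$$

These are the multi-level form of the knapsack cover inequalities [5]. CV-LP is the problem of minimizing $wx$ subject to (2), (3) and $x\ge0$.

**Proposition 1.** Each inequality (3) is valid for the 0/1 solutions of (2) and the corresponding constraint (1).

**Proof:** Let $L$ be the level vector of such a solution. The numbers $\max\{0,a_{jL_j}-a_{j\ell_j}\}/\rho_i(\ell)$, for $j\in\mathrm{COV}(i)$, sum to at least 1. This remains true after each is truncated at 1. ||

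For $x\ge0$ satisfying (2), put $z_{j0}=1$, $z_{j,M_j+1}=0$ and $z_{jk}=\sum_{h\ge k}x_{jh}$ for $1\le k\le M_j$. The coefficient $g^\ell_{ij}(k)$ is at most 1 and vanishes for $k\le\ell_j$. Hence (3) implies

$$\sum_{j\in\mathrm{COV}(i)}z_{j,\ell_j+1}\ge1.\tag{4}$$

These are the cutset inequalities of [2]. The next example shows why we need the stronger form (3).

**Example 1.** Take one customer with the constraint $x_1+\dots+x_d\ge r$, where $r=\lceil d/2\rceil$, and unit costs. The point with all coordinates $1/(d-r+1)$ satisfies (4) and costs less than 2. The integer optimum is $r$. Thus (4) alone leaves a gap greater than $d/4$.

Both of our rounding methods use the nonincreasing step functions

$$\lambda_j(t)=\max\{k: z_{jk}\ge t\},\qquad 0<t\le1.$$

The function $\lambda_j$ takes the value $k\ge1$ on an interval of length $x_{jk}$. So for any function $f$ with $f(0)=0$,

$$\sum_{1\le k\le M_j} f(k)x_{jk}=\int_0^1f(\lambda_j(t))\,dt.\tag{5}$$

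A *$\beta$-rounding* is a deterministic polynomial algorithm with the following behavior. Given a rational $x\ge0$ satisfying (2), it returns either an inequality (3) violated by $x$, or a feasible solution of CV-IP of cost at most $\beta\,wx$.

**Proposition 2.** Under the hypotheses of Theorem 1 there is a $(d/2)$-rounding.

**Proof:** By a theorem of Berge [3], the columns of a balanced matrix can be 2-colored so that every row with at least two ones meets both colors. Such a coloring can be found in polynomial time [4]. We recall how this gives a $d$-partition. Color the columns of $A$ arbitrarily with $d$ colors. If some row repeats a color, it also misses a color, and we recolor the columns of these two colors by Berge's theorem. No row then meets fewer colors than before, and the offending row meets more. After at most $d|N_1|$ repetitions no row repeats a color.

Let $U$ be uniform on $(0,1)$. The variables $U$ and $1-U$ are uniform and sum to 1. Consider also the triple that equals $(U,\,U+\frac12,\,1-2U)$ for $U<\frac12$ and $(U,\,U-\frac12,\,2-2U)$ for $U>\frac12$. Its entries are uniform and sum to $3/2$. Use copies of the pair, and one triple if $d$ is odd, and multiply by $2/d$. This gives $t_1,\dots,t_d$, each uniform on $(0,2/d)$, with sum 1.

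Give a unit $j$ of color $c$ the level $L_j=\lambda_j(t_c)$. By (5) the expected cost is at most $(d/2)wx$. Also $z_{j,L_j+1}<t_c$. So if $\rho_i(L)>0$, then $x$ violates (4), and hence (3), for $i$ and $\ell=L$.

As a function of $U$, the vector $L$ is piecewise constant with polynomially many breakpoints. We try one value of $U$ in each open piece. We return a violated inequality if one of the resulting vectors is infeasible, and the cheapest vector otherwise. ||

## 3. Triples In Balanced Matrices

The logarithmic bound rests on the following theorem, in which rows are regarded as sets of columns.

**Theorem 3.** Let $A$ be a balanced matrix with at most $d$ ones in each row. In polynomial time one can construct a digraph on the columns of $A$, with all out-degrees at most $1800d^2$, such that among any three columns contained in a common row, some two are joined by an arc.

**Example 2.** Let the columns be the nodes of a rooted tree, and let the rows be downward paths with at most $d$ nodes. Directing arcs from each node to its $d-1$ nearest ancestors joins every *pair* of columns in a common row. For the edge-node incidence matrix of $K_{n,n}$, joining all such pairs requires out-degree at least $n/2$, although $d=2$. Thus "three" cannot be replaced by "two" in Theorem 3.

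We first treat rows with exactly three ones. Let $\mathcal T$ be a family of 3-element subsets of a finite set $V$ whose incidence matrix is balanced. For $W\subseteq V$, let $G(W)$ be the graph on $W$ whose edges are those sets $T\cap W$, $T\in\mathcal T$, that have exactly two elements. An odd cycle in $G(W)$ would give a cycle submatrix of odd order. So $G(W)$ is bipartite for every $W$.

**Proposition 3.** There are no $T\in\mathcal T$ and $W\subseteq V\setminus T$ such that, in $G(W\cup T)$, the set $W$ induces a connected subgraph and each element of $T$ has a neighbor in $W$.

**Proof:** Suppose otherwise. Two elements $a,b$ of $T$ lie on the same side of a bipartition of $G(W\cup T)$. They are joined by a path with interior in $W$, and this path has even length. Its edges remain edges of $G(W\cup\{a,b\})$. In that graph $T$ supplies the edge $ab$, which closes an odd cycle. ||

We now describe a random search that marks each element of $V$ either *in* or *out*. Marks are never changed. While unmarked elements remain, the search performs one of two steps. It makes its selections by a fixed rule and then tosses one fair coin.

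* **Growth step.** This step is taken whenever there is a triple $\{y,u,v\}\in\mathcal T$ with $y$ in, $u$ unmarked, and $v$ unmarked or out. Select such a triple. If $v$ is out, the coin marks $u$ in or out. If $v$ is unmarked, the coin chooses one of $u,v$ to be in, and the other is out.
* **Root step.** If no growth step is available, select an unmarked element, and let the coin mark it in or out.

If a growth step marks an element in, we call $y$ its *parent* and the remaining element of the triple its *witness*. The witness is out by the end of that step.

A *phase* consists of a root step and the growth steps preceding the next root step. The element $y$ used in a growth step was marked in the current phase, since otherwise the same triple would have been available in place of the last root step. Thus the elements marked in during a phase, if there are any, form a single tree under the parent relation.

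We will use three further properties. The one or two elements that a step marks are known before its toss. Each of them is marked in with probability 1/2. No step marks two elements in.

**Proposition 4.** There are random sets $R(a)\subseteq V\setminus\{a\}$, for $a\in V$, each of size at most 50, with the following property. For each $T\in\mathcal T$, with probability at least 1/2 there are $a,b\in T$ with $b\in R(a)$.

**Proof:** Run the search, and let $\tau(v)$ be the step at which $v$ is marked. A *link* of $a$ is a pair $\{u,v\}$ with $\{a,u,v\}\in\mathcal T$. It *opens* at step $\min\{\tau(u),\tau(v)\}$. Scan the links of $a$ in order of opening, breaking ties by a fixed order, and *keep* a link if it is disjoint from all links kept before it. At most two kept links open at any one step. Let $R(a)$ be the union of the first 25 kept links, or of all kept links if there are fewer.

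Call a link of $a$ *promising* if it is among the first 24 kept links and one of its ends is marked in at its opening step. Call a promising link *good* if its other end is marked out, then or later. Call $a$ *unlucky* if it has at least 24 kept links and no good link.

*Claim 1. Each $a$ is unlucky with probability less than 1/6.*

Consider the steps that open one of the first 24 kept links of $a$. Whether a step is of this kind is known before its toss. Such a step produces a promising link with conditional probability at least 1/2. If $a$ is unlucky there are at least 12 such steps. So the probability that $a$ is unlucky and has at most two promising links is at most $(1+12+66)/2^{12}$.

Call a step *closing* if it marks the second end of a promising link that opened earlier. This too is known before the toss, and a closing step produces a good link with conditional probability at least 1/2. If $a$ is unlucky, both ends of every promising link are in. As no step marks two elements in, each promising link then has its own closing step. So if $a$ is unlucky and has at least three promising links, the first three closing steps all occur and all fail to produce a good link. This has probability at most 1/8. Finally, $79/4096+1/8<1/6$.

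*Claim 2. If no element of $T\in\mathcal T$ is unlucky, then $b\in R(a)$ for some $a,b\in T$.*

Suppose not, and write $T=\{a,b,c\}$. The link $\{b,c\}$ of $a$ is disjoint from $R(a)$. It is either kept or meets an earlier kept link, so $a$ has a 26th kept link, which opens no later than $\{b,c\}$. The first 24 kept links therefore open strictly before $\{b,c\}$, and one of them is good. The same reasoning applies to $b$ and $c$. Hence for each $v\in T$ there is a triple $\{y_v,v,e_v\}\in\mathcal T$ such that $y_v,e_v\notin T$, the element $y_v$ is in, the element $e_v$ is eventually out, and

$$\tau(y_v)<\tau(v')\quad\text{for both } v'\in T\setminus\{v\}.\tag{6}$$

This triple makes a growth step available at every step $s$ with $\tau(y_v)<s\le\tau(v)$.

Choose the names so that $\tau(a)\le\tau(b)\le\tau(c)$. Let $W$ consist of the elements marked in strictly before step $\tau(a)$, during the phase that contains this step. Then $W\cap T=\emptyset$. The witnesses of elements of $W$ are out and were marked before step $\tau(a)$, so they lie outside $W\cup T$. The parent edges therefore connect $W$ in $G(W\cup T)$.

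Let $v\in T$ satisfy $\tau(y_v)<\tau(a)$. Every step $s$ with $\tau(y_v)<s\le\tau(a)$ is a growth step, so $y_v\in W$. Since $e_v\notin W\cup T$, the element $v$ is adjacent to $y_v$ in $G(W\cup T)$. By (6) this applies to $v=b$ and $v=c$. In particular, step $\tau(a)$ is a growth step.

It also applies to $v=a$ unless $\tau(y_a)\ge\tau(a)$. In that case (6) shows that $b$ and $c$ are marked strictly after $a$. Let $\{y,a,e\}$ be the triple selected at step $\tau(a)$, with $y\in W$. The element $e$ is either already out or is marked at this step. So $e\notin W\cup T$, and $a$ is adjacent to $y$.

In both cases all three elements of $T$ have neighbors in $W$, contrary to Proposition 3. This proves Claim 2.

By Claim 1, the probability that $T$ contains an unlucky element is less than 1/2. The proposition follows. ||

**Proof of Theorem 3:** We may assume $d\ge3$. Form a set $V$ by taking each column independently with probability $1/d$. Let $\mathcal T$ consist of those intersections of rows with $V$ that have exactly three elements. Its incidence matrix is a submatrix of $A$, so Proposition 4 applies. For distinct columns $u,v$ put

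$$\xi_{uv}=6d^3\Pr[u\in V\text{ and }v\in R(u)].$$

Since $\Pr[u\in V]=1/d$ and $|R(u)|\le50$,

$$\sum_v\xi_{uv}\le300d^2\quad\text{for every column } u.\tag{7}$$

A set $T$ of three columns in a common row belongs to $\mathcal T$ with probability at least $d^{-3}(1-1/d)^{d-3}\ge1/(3d^3)$. Hence, summing over the six ordered pairs in $T$,

$$\sum_{u,v\in T,\ u\ne v}\xi_{uv}\ge1\quad\text{for every such } T.\tag{8}$$

Thus the linear system (7), (8), $\xi\ge0$ is feasible. It has polynomial size, so we can compute a solution. Take the arcs $(u,v)$ with $\xi_{uv}\ge1/6$. By (8) every $T$ spans an arc, and by (7) the out-degrees are at most $1800d^2$. ||

## 4. Rounding For Multi-Cover Constraints

We round the units independently and then repair the customers that remain unsatisfied. The difficulty is that a unit may serve arbitrarily many customers. Theorem 3 lets us tie the repair of each unit to only $O(d^4)$ unlikely events. Making each column answer for a few rare failures is also the idea behind the quasi-uniform sampling of Varadarajan [18] and of [7].

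**Proposition 5.** Under the hypotheses of Theorem 1 there is an $(\alpha+1)$-rounding, where $\alpha=56\lceil\log_2d\rceil+274$.

**Proof:** Put $D=1800d^2$. Since $\alpha/16\ge5\ln d+17.125$ and $\ln(8\cdot1800^2)<17.1$, we have

$$2D^2e^{-\alpha/16}\le\frac1{4d}.\tag{9}$$

Let $C_j=\sum_kw_{jk}x_{jk}$. Give each unit a base level, a random level and a repair level:

$$\ell_j=\lambda_j(1/\alpha),\qquad L_j=\lambda_j(t_j),\qquad h_j=\lambda_j(1/(4d)).$$

Here the $t_j$ are independent and uniform on $(0,1/\alpha]$. Then $L_j\ge\ell_j$, and (5) gives

$$E[w_{jL_j}]\le\alpha C_j,\qquad w_{jh_j}\le4d\,C_j.\tag{10}$$

No unit will end below its base level. So we need consider only customers with $\rho_i=\rho_i(\ell)>0$. For these, write $g_{ij}=g^\ell_{ij}$ and

$$\mu_{ij}=\sum_kg_{ij}(k)x_{jk},\qquad \mu_i(Q)=\sum_{j\in Q}\mu_{ij}\quad\text{for } Q\subseteq\mathrm{COV}(i).$$

If $\mu_i(\mathrm{COV}(i))<1$ for some $i$, we return this violated inequality (3). Assume from now on that there is no such $i$.

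The function $g_{ij}(\lambda_j(t))$ is nonincreasing in $t$, is at most 1, and vanishes for $t\ge1/\alpha$. By (5),

$$E[g_{ij}(L_j)]=\alpha\mu_{ij},\qquad \mu_{ij}\le\frac1{4d}+\frac{g_{ij}(h_j)}{\alpha}.\tag{11}$$

Construct the digraph of Theorem 3. For $j\in\mathrm{COV}(i)$, let $Q_{ij}$ consist of $j$ and its out-neighbors in $\mathrm{COV}(i)$. Call $j$ a *guard* of $i$ if $\mu_i(Q_{ij})\ge1/8$. Our solution starts from $L$. For each customer that $L$ fails to satisfy, we raise every guard $j$ of that customer to level $\max\{L_j,h_j\}$.

*Feasibility.* Fix $i$. Let $B$ be the set of units in $\mathrm{COV}(i)$ that are not guards of $i$, and let $\sigma=\mu_i(B)$. By Theorem 3, the pairs in $B$ that are joined by no arc form a triangle-free graph. The Motzkin–Straus inequality [15] for triangle-free graphs says that the sum of $\mu_{iu}\mu_{iv}$ over these unordered pairs is at most $\sigma^2/4$. The sum over all unordered pairs in $B$, plus $\sum_{u\in B}\mu_{iu}^2$, is at least $\sigma^2/2$. Each square, and the product for each joined pair, occurs in the middle expression below. Therefore

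$$\frac{\sigma^2}4\le\sum_{j\in B}\mu_{ij}\,\mu_i(Q_{ij})\le\frac\sigma8 .$$

So $\sigma\le1/2$, and the values $\mu_{ij}$ of the guards sum to at least 1/2. There are at most $d$ guards, so (11) gives

$$\sum_{j\text{ a guard of }i}g_{ij}(h_j)\ge\alpha\left(\frac12-\frac14\right)\ge1.$$

Thus raising the guards makes up the whole shortfall $\rho_i$. The solution is feasible for every outcome of $L$.

*Cost.* Fix a unit $j$, and group the customers $i$ that it guards according to the set $Q_{ij}$. The rows of $A$ cannot cut out all eight subsets of three columns, since the three pairs would form a cycle submatrix of order 3. By Sauer's lemma [17], the rows therefore cut out at most $1+D+\binom D2\le D^2$ subsets of any set of at most $D$ columns. Applied to the out-neighbors of $j$, this shows that there are at most $D^2$ groups. From each group choose a customer with the largest $\rho_i$, and let $I_j$ be the set of chosen customers. Define

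$$F_j=\sum_{i\in I_j}2\prod_{u\in Q_{ij}}\left(1-\frac{g_{iu}(L_u)}2\right).$$

Suppose $j$ is raised on behalf of customer $i'$, and let $i\in I_j$ be the customer chosen from its group. Since $L\ge\ell$ and $Q_{ij}=Q_{i'j}\subseteq\mathrm{COV}(i')$,

$$\sum_{u\in Q_{ij}}(a_{uL_u}-a_{u\ell_u})<\rho_{i'}\le\rho_i.$$

So $\sum_{u\in Q_{ij}}g_{iu}(L_u)<1$. The product for $i$ is at least one minus half this sum, and hence $F_j\ge1$. As $F_j\ge0$ always, the final cost is at most

$$\Phi=\sum_jw_{jL_j}+\sum_jw_{jh_j}F_j.$$

By independence and (11), the product for $i\in I_j$ has expectation

$$\prod_{u\in Q_{ij}}(1-\alpha\mu_{iu}/2)\le e^{-\alpha\mu_i(Q_{ij})/2}\le e^{-\alpha/16}.$$

So $E[F_j]\le1/(4d)$ by (9), and $E[\Phi]\le(\alpha+1)wx$ by (10).

*Removing the randomness.* The quantity $\Phi$ is a sum of polynomially many products of functions of distinct variables $L_u$. These variables are independent and have explicit rational distributions. Conditional expectations of $\Phi$ can therefore be computed exactly in polynomial time. Fix the $L_u$ one at a time, each to a value that does not increase the conditional expectation. The resulting solution costs at most $(\alpha+1)wx$. ||

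It remains to deal with the number of inequalities (3), which may be exponential. As in [5] and [12], we use the rounding method itself as a separation routine.

**Proof of Theorem 1:** Propositions 2 and 5 provide a $\gamma$-rounding, where $\gamma=\gamma(d)$. Scale the costs to be integers, and let $v^*$ be the optimal value of CV-LP. Every inequality of CV-LP has polynomial encoding length. So the denominator of $v^*$ is at most a computable number $\Delta$ of polynomial encoding length.

Given a rational $\theta$, apply the ellipsoid method [8] to the constraints of CV-LP together with $wx\le\theta$. At each query point, check $x\ge0$, (2) and $wx\le\theta$, and call the rounding if they hold. If the rounding returns a solution, stop. Otherwise we have a violated inequality with which to continue. In polynomial time we either obtain a solution of cost at most $\gamma\theta$ or learn that $v^*>\theta$.

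Now bisect on $\theta$, between 0 and the cost of putting every unit at its highest level, until the interval is shorter than $1/(2\gamma\Delta)$. This yields a solution whose cost $C$ satisfies $C-\gamma v^*<1/(2\Delta)$. Both $C$ and $2\gamma$ are integers, so $C-\gamma v^*$ has denominator at most $2\Delta$. Hence $C\le\gamma v^*$. ||

## 5. Limits On Constraint Substitution

The strategy of [2], like that of Section 2, replaces each constraint (1) by inequalities that are valid for that constraint together with (2). Theorem 2 applies to every substitution of this kind.

The sets $K(s,t)$ below are a binary variant of the rectangle system of Pach and Tardos [16]. The counting argument is related to theirs and to that of Keszegh, Lemons and Pálvölgyi [11]. What we add is that these sets can be enlarged, by units whose contributions are too small to matter, into the rows of a totally balanced matrix.

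**Proof of Theorem 2:** Let $m$ be the largest integer with $m2^m\le d$, and put $n=m2^m$ and $k=\lceil m/2\rceil$. All strings below are binary and have length at most $m$. They are ordered lexicographically, with a string preceding its proper extensions. The extensions of a string $p$, including $p$ itself, form an interval of this order that begins at $p$.

*The instance.* The units are the pairs $(p,q)$ of nonempty strings that have the same last digit and satisfy $|p|+|q|=m+1$. There are $n$ of them. For strings $s,t$ let

$$K(s,t)=\{\text{units }(p,q): p\text{ is a prefix of }s\text{ and }q\text{ is a prefix of }t\}.$$

The customers are the pairs $(s,t)$ with $|K(s,t)|\ge k$, and

$$\mathrm{COV}(s,t)=K(s,t)\cup\{\text{units }(p,q):p>s\}.$$

Let $\pi(p)$ be the number of strings greater than $p$. Unit $(p,q)$ costs 1 and contributes $(n+1)^{\pi(p)}$. Customer $(s,t)$ requires $(n+1)^{\pi(s)}$.

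Any one unit of $K(s,t)$ satisfies this customer, while all the units with $p>s$ together do not. So on 0/1 points its constraint is equivalent to $\sum_{j\in K(s,t)}x_j\ge1$. This inequality and $0\le x\le1$ describe the convex hull of those points. The point $x$ with all coordinates $1/k$ therefore satisfies condition 1.), and $wx=n/k$.

*Total balancedness.* Suppose there is a cycle submatrix. Within it, no column is contained in another and no row is contained in another.

Let $(p,q)$ and $(p',q')$ be two of its columns, with $p<p'$. If $p$ is not a prefix of $p'$, then every customer $(s,t)$ served by $(p,q)$ has $s<p'$, and so is also served by $(p',q')$. This is impossible. Hence the first coordinates of the columns form a chain of prefixes.

Choose a column $(p,q)$ with $p$ shortest, so that $q$ is longest. Let $(s,t)$ and $(s',t')$ be its two rows, with $s\le s'$. If $s<p$, then row $(s,t)$ contains every column of the submatrix, which is impossible. So $p\le s\le s'$, and $q$ is a prefix of both $t$ and $t'$.

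Let $(p',q')$ be any column of the submatrix that lies in row $(s',t')$. If $p'>s$, it lies in row $(s,t)$. Otherwise $p'\le s\le s'$, so $(p',q')\in K(s',t')$. By the interval property $p'$ is a prefix of $s$. Since $|q'|\le|q|$, the string $q'$ is a prefix of $q$, and hence of $t$. Again the column lies in row $(s,t)$. So one row contains the other, a contradiction.

*The integer optimum.* Let $X$ be a feasible set of units. For $|s|+|t|=m$ define

$$f(s,t)=\max\{|K(s,t')|:\ t'\text{ extends }t\text{ and }K(s,t')\cap X=\emptyset\}.$$

The choice $t'=t$ is allowed, because $K(s,t)$ is empty. Feasibility of $X$ gives $0\le f\le k-1$.

Now let $|s|+|t|=m-1$, and let $b,c$ be digits. If $t'$ extends $tb$, then $K(sc,t')$ equals $K(s,t')$ when $c\ne b$. When $c=b$ it has the one additional unit $(sb,tb)$. The first case gives

$$f(s0,t)+f(s1,t)\ge f(s,t0)+f(s,t1).$$

If neither $(s0,t0)$ nor $(s1,t1)$ is in $X$, the second case shows that the left side exceeds the right side by at least 2.

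Let $S_h$ be the sum of $f$ over the $2^m$ pairs whose first string has length $h$. Let $X_h$ be the set of units $(p,q)\in X$ with $|p|=h$. Summing over the $2^{m-1}$ pairs with $|s|=h-1$ and $|t|=m-h$ gives

$$S_h\ge S_{h-1}+2\left(2^{m-1}-|X_h|\right)\qquad\text{for }1\le h\le m.$$

Hence $(k-1)2^m\ge S_m\ge m2^m-2|X|$, and

$$\frac{|X|}{wx}\ge\frac{k(m-k+1)}{2m}\ge\frac{m+2}8 .$$

By the choice of $m$ we have $d<(m+1)2^{m+1}\le2^{2m+1}$. So the ratio is at least $(\log_2d)/16$. ||

We close by showing that exact solvability does not extend past $d=2$. Related hardness results for covering problems on trees appear in [6].

**Proposition 6.** CV-IP is NP-hard for balanced cover matrices with $|\mathrm{COV}(i)|\le3$, even with one level per unit, unit costs, and contributions and requirements in $\{1,2\}$.

**Proof:** Given a graph $H$, create a unit of contribution 1 for each node. For each edge $e=uv$, create a unit $p_e$ of contribution 2, a unit $q_e$ of contribution 1, and the constraints

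$$x_u+2x_{p_e}+x_{q_e}\ge2,\qquad x_{q_e}+x_v\ge1.$$

These say precisely that the chosen units cover the three edges of the path $u,p_e,q_e,v$. Subdividing an edge twice raises the vertex cover number by exactly one. So the optimum is the vertex cover number of $H$ plus the number of edges of $H$, which is NP-hard to compute.

Each column $p_e$ of the cover matrix has a single one, so it lies in no cycle submatrix. The remaining columns form the edge-node incidence matrix of a bipartite graph, with the nodes of $H$ on one side and the units $q_e$ on the other. The cover matrix is therefore balanced. ||
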